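\documentclass[aps,pre,onecolumn,amssymb,amsmath,nobibnotes]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ex}{\mathbf{e}}
\newcommand{\tE}{\tau_{\mathrm E}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\title{Random-matrix density of the Wigner-Smith time-delays in quantized cat maps,\\ for almost every Planck constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the proper time-delays of a deterministic chaotic system have the density predicted by random matrix theory. The system is a quantized cat map opened along a thin strip. It may be any hyperbolic cat map of the two-torus or, in higher dimension, any one with irreducible characteristic polynomial and a dominant eigenvalue. The inverse Planck constant $N$ runs through a set of density one, and the dwell time diverges no faster than $N^{o(1)}$. No average over the energy or over systems is taken. If the dwell time is much longer than the Ehrenfest time, the delays follow the inverse Mar\v{c}enko-Pastur law, whose moments are the large Schr\"oder numbers, and the correlators of the energy-dependent scattering matrix take their random-matrix values to leading order in the number of channels. If the two times are comparable, we prove the predicted crossover to the classical exponential law. Some exceptional values of $N$ must be excluded.
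\end{abstract}

\maketitle

\textit{Introduction - } A wave that enters a cavity with chaotic ray dynamics comes out with a delay that depends erratically on the incoming state. The delays are described by the Wigner-Smith matrix $Q(E)=-\im S(E)^\dagger\partial_E S(E)$, where $S(E)$ is the $n\times n$ scattering matrix. Its eigenvalues $\tau_1,\dots,\tau_n$ are the proper time-delays. Random matrix theory (\textsf{RMT}) replaces the cavity by an ensemble~\cite{BS,FS}. For ideal contacts, Brouwer, Frahm and Beenakker found that the inverse delays then form a Laguerre ensemble~\cite{BFB}. For $n\gg1$, in units of the mean dwell time $\tau$, the delays have the density
\be\label{eq:rho0}
\rho_0(t)=\frac{\sqrt{(t-\lambda_-)(\lambda_+-t)}}{2\pi t^2}\quad\text{on }[\lambda_-,\lambda_+],\qquad \lambda_\pm=3\pm2\sqrt2 ,
\ee
in all three Dyson classes. Its moments are the large Schr\"oder numbers $r_\kappa=1,1,2,6,22,90,394,\dots$ ($\kappa\ge0$). Cunden~\cite{Cunden} determined the joint large-$n$ statistics of the traces $\Tr Q^\kappa$, and asked for a semiclassical verification of these predictions.

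The analytical evidence that an individual chaotic system obeys even the leading order~\eqref{eq:rho0} comes from sums over classical trajectories~\cite{BK,KSS,Novaes}. These calculations keep certain families of correlated trajectories and discard the others, after an energy average, without an estimate. The obstacle to a proof is the Ehrenfest time $\tE$, which is only logarithmic in Planck's constant. The law~\eqref{eq:rho0} requires $\tau\gg\tE$, while general semiclassical estimates stop at times of order $\tE$. For $\tau$ comparable to $\tE$, an `effective \textsf{RMT}' was proposed in~\cite{SGB} and supported by trajectory sums in~\cite{BR}. Waltner, Kuipers and Richter~\cite{WKR} extended those sums to correlators of every order and to the delay times. Rigorous transport results exist for the Walsh model of the baker's map with a fixed opening~\cite{NZ}. We know of no proof of~\eqref{eq:rho0} for a quantum system with a chaotic classical limit.

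This work gives such a proof for quantized cat maps~\cite{HB} with a thin opening. It holds for almost every value $N$ of the inverse Planck constant and for diverging dwell times up to $N^{o(1)}$, which may exceed every power of $\tE$. Under the same conditions we determine the leading-order energy correlations of the scattering matrix and the whole crossover at $\tau\sim\tE$. The limiting formulae are those predicted in~\cite{BFB,SGB,WKR}. Our contribution is their derivation from the dynamics, at every energy and with no randomness.

Three known ideas enter. Exceptional moduli are controlled by counting prime divisors, as in Erd\H{o}s and Murty~\cite{EM} and, for cat maps, Kurlberg and Rudnick~\cite{KR}. A link between cat maps and free probability was studied for time averages on the noncommutative torus in~\cite{ABDF}, and numerically in~\cite{PA,GGW}. The mixture of classical and free independence that we meet is of the kind introduced in~\cite{Mlot,SW}.

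\medskip
\textit{Results - } Fix $d\ge1$ and $A\in\mathrm{Sp}(2d,\Z)$. We assume throughout that
\begin{quote}
the characteristic polynomial of $A$ is irreducible over $\mathbb Q$ and has a single root $\mu$ of largest modulus.
\end{quote}
For $d=1$ this says exactly that $A$ is hyperbolic. Put $\gamma=\log|\mu|>0$ and $\tE=\gamma^{-1}\log N$, and write $\ex(x)=e^{2\pi\im x}$. For $v=(v',v'')\in\Z^d\times\Z^d$, the displacement operator on $\ell^2((\Z/N\Z)^d)$ is $D(v)\psi(x)=\ex(v'\cdot x/N)\psi(x-v'')$. A \emph{quantization} of $A$ is any unitary $U$ such that $U^{-1}D(v)U$ is proportional to $D(Av)$ for all $v$. One exists for every $N$, by the Stone-von Neumann theorem.

We open the map in the usual way~\cite{SJ}. Let $J$ be a set of consecutive residues modulo $N$, let $P$ project on the positions with $x_1\in J$, and let $P^\perp=1-P$. The number of channels is $n=|J|N^{d-1}$ and the dwell time is $\tau=N/|J|$. The scattering matrix, acting on the range of $P$, is
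\be\label{eq:S}
S(E)=P\,zU\,(1-zP^\perp U)^{-1}P,\qquad z=e^{\im E}.
\ee
It is rational in $z$, extends analytically to $|z|\le1$, and is unitary for real $E$.

For $\theta\in[0,\infty]$ let $\nu_\theta$ be the probability measure with density
\be\label{eq:rho}
\rho_\theta(t)=e^{-t}\,\mathbf 1_{0<t<\theta}+e^{-\theta}\rho_0(t-\theta).
\ee

\begin{theorem}\label{th:1}
Let $A$ be as above and let $\varepsilon_N\to0$ be a positive sequence. There is a set $\mathcal N$ of integers of density one, containing a set of primes of relative density one, with the following property. Let $N\to\infty$ within $\mathcal N$. For each $N$ choose any quantization $U$, any real energy $E$ and any interval $J$, subject to
\be\label{eq:regime}
\tau\to\infty,\qquad \tau\le N^{\varepsilon_N},\qquad \tE/\tau\to\theta\in[0,\infty].
\ee
Then $n^{-1}\sum_{i}\delta_{\tau_i/\tau}$ converges weakly to $\nu_\theta$. In particular, if $\tau/\log N\to\infty$ the limit is the \textsf{RMT} law~\eqref{eq:rho0}.
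\end{theorem}

The second theorem describes the energy dependence on the scale $1/\tau$. Write $S_w=S(E+w/\tau)$ for $\operatorname{Im}w\ge0$. A positive imaginary part represents uniform absorption.

\begin{theorem}\label{th:2}
Under the hypotheses of Theorem~\ref{th:1}, let $\Phi$ be a fixed noncommutative polynomial in finitely many of the matrices $S_w,S_w^\dagger$. Then $n^{-1}\Tr\Phi$ has a limit $\langle\Phi\rangle_\theta$ which depends only on $\Phi$ and $\theta$.

\emph{(i)} $\langle\Phi\rangle_0$ is the \textsf{RMT} value. That is, if $U$ in~\eqref{eq:S} is replaced by a Haar unitary of size $n\tau$, with $\tau$ an integer and $P$ of rank $n$, then
$\lim_{\tau\to\infty}\limsup_{n\to\infty}\mathbb E\,|n^{-1}\Tr\Phi-\langle\Phi\rangle_0|=0$.

\emph{(ii)} If $\Phi=S_{w_1}^\dagger S_{w_1'}\cdots S_{w_k}^\dagger S_{w_k'}$ and $\Omega=\sum_j(w_j'-\bar w_j)$, then
\be\label{eq:cross}
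\langle\Phi\rangle_\theta=\int_0^\theta e^{-(1-\im\Omega)t}\,\de t+e^{-(1-\im\Omega)\theta}\,\langle\Phi\rangle_0 .
\ee
\end{theorem}

For $w_j'=-w_j=\epsilon/2$, formula~\eqref{eq:cross} is the prediction in Eqs.~(4)-(6) of~\cite{WKR}.

Theorem~\ref{th:1} gives the moments once a vanishing fraction of the delays is removed. If $\theta<\infty$ and $\Lambda>\theta+\lambda_+$, only $o(n)$ delays exceed $\Lambda\tau$, and
\be\label{eq:mom}
\frac1n\sum_{\tau_i\le\Lambda\tau}\Bigl(\frac{\tau_i}{\tau}\Bigr)^\kappa\longrightarrow m_\kappa(\theta)=\kappa!-e^{-\theta}\sum_{j=0}^\kappa\binom\kappa j\,(j!-r_j)\,\theta^{\kappa-j}.
\ee
The first values are in Table~\ref{tab:1}. They interpolate between the Schr\"oder numbers and the factorials, and the Ehrenfest time first appears at $\kappa=4$.

\begin{table}[h]
\[
\begin{array}{c|cccccc}
\kappa&1&2&3&4&5&6\\ \hline
m_\kappa(0)&1&2&6&22&90&394\\
m_\kappa(\theta)&\;1\;&\;2\;&\;6\;&\;24-2e^{-\theta}\;&\;120-(30+10\theta)e^{-\theta}\;&\;720-(326+180\theta+30\theta^2)e^{-\theta}
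\end{array}
\]
\caption{Moments of the limiting density~\eqref{eq:rho}.}
\label{tab:1}
\end{table}

The theorems cannot hold for all $N$. For $d=1$ there is a sparse sequence of $N$ along which the standard quantization has only $O(\log N)$ distinct eigenvalues~\cite{BDB}. In the middle of the largest spectral gap, formula~\eqref{eq:SQ} below gives $\|Q\|=O(\log^2N)$. With $\tau\sim\log^3N$, all the ratios $\tau_i/\tau$ then tend to zero.

\medskip
\textit{Derivation - } We first select the good values of $N$ (Step 1) and compute the multi-time correlations of the opening (Step 2). These correlations determine the limits in both theorems (Steps 3 and 4). We may therefore evaluate the limits in any system with the same correlations. A group algebra gives the dependence on $\theta$ (Step 5), and the circular ensemble gives the case $\theta=0$ (Step 6).

Since $e^{\im E}U$ is again a quantization, we take $E=0$. We write $\tr$ for the normalized trace, so that $\tr P=1/\tau$, and $\varphi=\tau\tr$. For matrices, $\varphi=n^{-1}\Tr$. Constants may depend on $A$ and on data that are fixed as $N\to\infty$.

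Let $v_0=(1,0,\dots,0)$ and $Z=D(v_0)$, and put $Z_s=U^{-s}ZU^s$ and $P_s=U^{-s}PU^s$. Then $Z_s\propto D(A^sv_0)$, so
\be\label{eq:comm}
Z_sZ_{s+t}=\ex(b_t/N)\,Z_{s+t}Z_s,\qquad b_t=\omega(v_0,A^tv_0)=-b_{-t},
\ee
where $\omega(v,y)=v'\cdot y''-v''\cdot y'$. By irreducibility the vectors $A^tv_0$ span $\mathbb Q^{2d}$. Hence $b_t$ is a nonzero rational solution of the recurrence given by the characteristic polynomial, and by Galois conjugation every root occurs in it. This, and the spanning property itself, give
\be\label{eq:growth}
|b_t|\sim\mathrm{const}\cdot e^{\gamma|t|},\qquad\quad \sum_j\xi_jA^{s_j}v_0=0\ \Longrightarrow\ \sum_j\xi_j\mu^{s_j}=0\qquad(\xi_j\in\Z),
\ee
with a positive constant. No eigenvalue of $A$ is a root of unity, since all are conjugate to $\mu$.

\medskip
\textit{Step 1: the good values of $N$.} Let $p=p(N)$ be the largest prime factor of $N$, and let $\|x\|_\Z$ be the distance from $x$ to $\Z$. Call a time $t$ \emph{$T$-resonant} if $|b_t|\ge N$ and $\|qb_t/N\|_\Z\le T^{-3/2}$ for some integer $1\le q\le T^{1/8}$. Call $N$ \emph{regular} if the following hold.
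\begin{itemize}
\item[(R1)] For all integers $T\ge2$, $k\ge1$ with $T^{12k}\le p$, the prime $p$ divides no $\det(A^m-1)$ with $1\le |m|\le T$, and no nonzero vector $\sum_{j=1}^k\xi_jA^{s_j}v_0$ with integers $|\xi_j|,|s_j|\le T$.
\item[(R2)] For every power of two $T\ge2$ with $T^2\le p$, at most $T^{7/8}$ of the times $1\le t\le T$ are $T$-resonant.
\end{itemize}

\begin{lemma}\label{l:arith}
The regular integers have density one, and the regular primes have relative density one.
\end{lemma}

\emph{Proof.} Fix $0<\delta<1$ and consider $N=ap\in(X,2X]$ with $p=p(N)\ge X^\delta$. Fix the cofactor $a$ and put $Y=X/a$, so that $p\in(Y,2Y]$ and $Y\ge X^\delta/2$.

In (R1) we have $T\le(2Y)^{1/12}$ and $k\le C\log Y$. For each pair $(T,k)$ there are at most $(2T+1)^{2k}\le T^{6k}\le(2Y)^{1/2}$ vectors and $2T$ determinants. Each nonzero one has $O(T+k)$ prime divisors. So (R1) fails for $O(Y^{3/4})$ primes $p$.

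For (R2), fix $T$, $t\le T$ and $q\le T^{1/8}$. If $t$ is $T$-resonant with this $q$, then $ap$ divides $qb_t-y$ for an integer $y$ with $|y|\le NT^{-3/2}$. Since $|y|<N\le|b_t|$, we have $0<|qb_t-y|\le e^{CT}$. The conditions $|y|\le2XT^{-3/2}$ and $y\equiv qb_t \pmod a$ leave $O(YT^{-3/2})$ values of $y$. For each of them, $qb_t-y$ has at most $CT/\log Y$ prime divisors above $Y$. Summing over $q$ and $t$, there are $O(T^{5/8}Y/\log Y)$ pairs $(p,t)$ with $t$ resonant. Hence (R2) fails at the scale $T$ for $O(T^{-1/4}Y/\log Y)$ primes. Resonant times $t\le T$ exist only if $e^{CT}\ge X$, and we sum over such powers of two.

For each $a$, the number of primes $p$ giving an irregular $N$ is thus $O_\delta(Y(\log X)^{-5/4})$. The case $a=1$ proves the statement on primes. Summing over $a$ gives $O_\delta(X(\log X)^{-1/4})$ integers. By Dickman's theorem, the proportion of $N\in(X,2X]$ with $p(N)<X^\delta$ has a limit which tends to $0$ with $\delta$. \fin

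We let $\mathcal N$ be the set of regular $N$ with $p(N)\ge N^{\sqrt{\varepsilon_N}}$. It has the stated densities, again by Dickman's theorem. Under~\eqref{eq:regime}, $p$ eventually exceeds every fixed power of $\tau$.

\medskip
\textit{Step 2: multi-time correlations.} Alongside the cat map we treat an idealized system, in which observables commute exactly up to a time $L\ge0$ and are free afterwards. Let $\Gamma_L$ be the group with generators $U,Z$ and relations
\be\label{eq:group}
Z^N=1,\qquad Z_sZ_{s'}=Z_{s'}Z_s\quad\text{for }|s-s'|\le L,\qquad\text{where }Z_s=U^{-s}ZU^s .
\ee
It is the semidirect product, by the shift, of the group with generators $Z_s$ ($s\in\Z$) of order $N$ subject to these commutation relations. We work in its von Neumann algebra, where $\tr$ is the coefficient of the identity. In both systems
\be\label{eq:four}
P=\sum_{-N/2<\xi\le N/2}c(\xi)Z^\xi,\qquad c(\xi)=\frac1N\sum_{x\in J}\ex(-\xi x/N),\qquad |c(\xi)|\le h(\xi):=\min\Bigl(\frac1\tau,\frac1{2|\xi|}\Bigr).
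\ee
For $\Gamma_L$ this is the definition of $P$.

A \emph{profile} is a function $f:\mathbb R\to\mathbb C$ which is continuous except possibly at $0$ and satisfies $|f(\sigma)|\le Ce^{-|\sigma|/C}$. Put $K(f)=\sum_{t\in\Z}f(t/\tau)\,PU^tP$. Two blocks of a partition $\pi$ of $\{1,\dots,k\}$ \emph{cross} if there are $i<j<i'<j'$ with $i,i'$ in one and $j,j'$ in the other. Attach a real variable $\sigma_B$ to each block $B$, write $\sigma_j=\sigma_B$ for $j\in B$, and set $\sigma_1=\sigma_{k+1}=0$. Let $\chi_\theta(\pi,\sigma)$ be $1$ if $|\sigma_B-\sigma_{B'}|<\theta$ for all crossing pairs of blocks, and $0$ otherwise.

Consider a sequence of pairs $(U,P)$, a unitary and a projection, with $\tr P=1/\tau\to0$. We say that it is \emph{of type $\theta$} if, for all $k$ and all profiles,
\begin{align}
\sum_tf(t/\tau)\tr U^t&\longrightarrow f(0),\label{eq:a}\\
\varphi\bigl(K(f_1)\cdots K(f_k)\bigr)&\longrightarrow\sum_\pi\int_{\mathbb R^{|\pi|-1}}\chi_\theta(\pi,\sigma)\prod_{j=1}^kf_j(\sigma_j-\sigma_{j+1})\,\de\sigma .\label{eq:b}
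\end{align}

\begin{lemma}\label{l:type}
The cat maps of Theorem~\ref{th:1} are of type $\theta$. So are the systems $\Gamma_L$, if $\tau\to\infty$, $\log\tau=o(\log N)$ and $L/\tau\to\theta$.
\end{lemma}

\emph{Proof.} Put $s_1=0$, $s_{j+1}=s_j-t_j$ and $m=\sum_jt_j$. The left side of~\eqref{eq:b} equals
\be\label{eq:sum}
\tau\sum_{t_1,\dots,t_k}\prod_jf_j(t_j/\tau)\;\tr(P_{s_1}\cdots P_{s_k}U^m).
\ee
The coefficients have total modulus $O(\tau^{k+1})$. By their exponential decay we may assume $|s_j|,|m|\le\tau^2$. Let $\Xi=\lceil\tau^{2k+4}\rceil$, and let $P'$ be the sum~\eqref{eq:four} restricted to $|\xi|\le\Xi$. Then $\tr|P-P'|^2\le1/\Xi$ and $\|P'\|\le\sum_{|\xi|\le\Xi}h(\xi)\le C\log\tau$. Replacing $P$ by $P'$ changes~\eqref{eq:sum} by $O(\tau^{k+1}\Xi^{-1/2}\log^k\tau)=o(1)$. We make this replacement, and use (R1) with $T=\Xi$.

\emph{(a) Terms with $m\ne0$.} In $\Gamma_L$ they vanish. For the cat map let $V=D(v)U^m$. The identity $\sum_{y\bmod N}D(y)VD(y)^\dagger=N^d\,(\Tr V)\,1$ gives
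\[
|\Tr V|^2=\sum_{y\bmod N}\tr\bigl(V^\dagger D(y)VD(y)^\dagger\bigr)\le\#\{y\bmod N: A^my\equiv y\},
\]
because $V^\dagger D(y)V\propto D(A^my)$ and $\tr D(y)=0$ unless $y\equiv0$. By (R1) every such $y$ is divisible by $p$, so $|\tr V|\le p^{-d}$. These terms contribute $O(\tau^{k+1}p^{-1}\log^k\tau)=o(1)$. The same bound proves~\eqref{eq:a}.

It remains to study
\be\label{eq:Theta}
\Theta(s)=\tr(P'_{s_1}\cdots P'_{s_k})=\sum_{|\xi_j|\le\Xi}\ \prod_jc(\xi_j)\;\tr\bigl(Z_{s_1}^{\xi_1}\cdots Z_{s_k}^{\xi_k}\bigr).
\ee
Let $\pi$ be the partition that records which $s_j$ are equal. Call $\xi$ \emph{balanced} if $\sum_{j\in B}\xi_j=0$ for every block $B$. For $l\ge2$, the $\ell^{l/(l-1)}$ norm of $h$ is $O(\tau^{-1/l})$, and that of its restriction to $|\xi|>\Lambda\tau$ is $O((\Lambda\tau)^{-1/l})$ for $\Lambda\ge1$. Apply Young's convolution inequality in each block of size $l\ge2$, and use $h(0)=1/\tau$ for singletons. This gives
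\be\label{eq:young}
\sum_{\xi\text{ balanced}}\prod_jh(\xi_j)\le C\tau^{-|\pi|},\qquad
\sum_{\substack{\xi\text{ balanced}\\ \max|\xi_j|>\Lambda\tau}}\prod_jh(\xi_j)\le C\Lambda^{-1/k}\tau^{-|\pi|}.
\ee

\emph{(b) Reduction to balanced frequencies.} In $\Gamma_L$ only balanced $\xi$ contribute, as one sees by sending all the $Z_s$ but one to the identity. For the cat map, a nonzero trace in~\eqref{eq:Theta} requires $\sum\xi_jA^{s_j}v_0\equiv0\pmod N$. By (R1) and~\eqref{eq:growth} this forces
\be\label{eq:rel}
\sum_j\xi_j\mu^{s_j}=0 .
\ee
For $t\ge1$ and integers $|x|,|y|\le2\Xi$, not both zero, we have
\be\label{eq:liou}
|x+y\mu^t|\ge(10\,\Xi^2)^{1-2d}.
\ee
This is clear if $y=0$ or $|\mu|^t\ge4\Xi$. Otherwise $x+y\mu^t$ is a nonzero algebraic integer, since the unit $\mu^t$ is irrational. Its conjugates have modulus at most $10\,\Xi^2$ and its norm has modulus at least $1$, which gives~\eqref{eq:liou}.

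Choose $\ell=O(\log\tau)$ with $2k\Xi e^{-\gamma\ell}<(10\,\Xi^2)^{1-2d}$. Split the set of times $\{s_j\}$ into clusters at the gaps longer than $\ell$. If each cluster is a single time, then~\eqref{eq:rel} forces $\xi$ to be balanced, because the latest block with a nonzero sum would outweigh all the others.

Suppose instead that there are $g$ clusters and that one contains two distinct times. Choose two indices with distinct times in that cluster, and one index in each other cluster. In~\eqref{eq:rel} these $g+1$ frequencies are determined by the remaining ones. Indeed, in the difference of two solutions, the latest cluster with a nonzero coefficient would outweigh the earlier ones by~\eqref{eq:liou}. So $|\Theta(s)|\le C\tau^{-g-1}\log^k\tau$. The coefficients of such $s$ in~\eqref{eq:sum} have total modulus $O(\tau\cdot\tau^{g-1}\ell^k)$. Their contribution is $o(1)$, and we discard them.

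For the remaining $s$, the quantity $\tau^{|\pi|}\Theta(s)$ is bounded, by~\eqref{eq:young}. Thus~\eqref{eq:sum} is a sum over $\pi$ of Riemann sums of mesh $1/\tau$. It suffices to prove, for each fixed $\Lambda_0$, that
\be\label{eq:goal}
\tau^{|\pi|}\Theta(s)=\chi_\theta(\pi,s/\tau)+o(1)
\ee
uniformly for all but $o(\tau^{|\pi|-1})$ of the $s$ with pattern $\pi$ and $|s_j|\le\Lambda_0\tau$.

Now let $T$ be the power of two in $[2\Lambda_0\tau,4\Lambda_0\tau)$. For the cat map, call a time difference $t$ \emph{short} if $|b_t|\le N/(\tau\Xi^2)$, and \emph{long} if $|b_t|\ge N$ and $t$ is not $T$-resonant. In $\Gamma_L$, short means $|t|\le L$ and long means $|t|>L$. By~\eqref{eq:growth} and (R2), with $o(\tau)$ exceptions, a difference $|t|\le T$ is short if $|t|<\theta\tau$ and long otherwise. So two cases remain.

\emph{(c) All crossing pairs have short time differences.} Let $\xi$ be balanced. Delete the singleton blocks, whose letters equal $1$. Choose $i<j$ in a common block with $j-i$ minimal. Any position between them belongs to a block that also has an element outside $[i,j]$, and so crosses the block of $i$. We can therefore move letter $j$ next to letter $i$, and merge the two, exchanging only letters from crossing blocks. No new crossing is created, and the word stays balanced. Repeating this reduces the word to $1$ with at most $k^2$ exchanges. Each exchange costs nothing in $\Gamma_L$, and a factor $1+O(1/\tau)$ for the cat map, by~\eqref{eq:comm}. With~\eqref{eq:young} we obtain
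\[
\Theta(s)=\prod_{B\in\pi}\tr\bigl(P'^{\,|B|}\bigr)+o(\tau^{-|\pi|})=(1+o(1))\,\tau^{-|\pi|}.
\]

\emph{(d) A crossing pair $B,B'$ has a long time difference $t$.} We must show that $\Theta(s)=o(\tau^{-|\pi|})$. By~\eqref{eq:young} we may restrict to $|\xi_j|\le\Lambda\tau$ with $\Lambda$ fixed. There are then $O(\tau^{k-|\pi|})$ balanced $\xi$, each with weight at most $\tau^{-k}$. Any saving $o(1)$ on this trivial bound is enough.

In $\Gamma_L$, send every $Z_s$ to the identity except the two that belong to $B$ and $B'$. The image lies in a free product of two cyclic groups. It is trivial only if the exponents add up to zero in some maximal run of letters from one block. As the blocks cross, each run is a proper subset of its block. This is an additional linear condition, and it saves a factor $O(1/\tau)$.

For the cat map take $i<j<i'<j'$ with $i,i'\in B$ and $j,j'\in B'$, and freeze the other frequencies. Then $x=\xi_i$ determines $\xi_{i'}$ and $y=\xi_j$ determines $\xi_{j'}$. Sort the letters by blocks using~\eqref{eq:comm}, with $B$ before $B'$. The sorted word is $1$. The only exchange that involves both $x$ and $y$ is that of positions $j$ and $i'$. So the sum over $x,y$ is $\tau^{-k}$ times
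\[
\Sigma=\sum_{|x|,|y|\le\Lambda\tau}a_1(x)a_2(y)\,\ex(\alpha xy),\qquad |a_1|,|a_2|\le1,\quad\alpha=\pm b_t/N .
\]
Dirichlet's theorem gives a reduced fraction $a/q$ with $q\le T^{3/2}$ and $|q\alpha-a|\le T^{-3/2}$. Since $t$ is not resonant, $q>T^{1/8}$. Vinogradov's lemma~\cite{IK} states that $\sum_{|y|\le X}\min(X,\|\alpha y\|_\Z^{-1})\le C(X^2/q+X+q)\log2q$ whenever $a/q$ is reduced and $|\alpha-a/q|\le q^{-2}$. By Cauchy-Schwarz in $x$, with $X=2\Lambda\tau+1$,
\[
|\Sigma|^2\le X^2\sum_{|y|\le X}\min(X,\|\alpha y\|_\Z^{-1})=O(\tau^{4-1/8}\log\tau).
\]
Hence $\Sigma=o(\tau^2)$, which is the required saving. This proves~\eqref{eq:goal}. \fin

\textit{Step 3: complex energies.} For $\operatorname{Im}w>0$ and $z=e^{\im w/\tau}$ define, on the range of $P$,
\[
R_w=P(1-zU)^{-1}P,\qquad W_w=P\,|1-zU|^{-2}P .
\]
Then $R_w+R_w^\dagger=1+(1-|z|^2)W_w\ge1$, so $\|R_w^{-1}\|\le2$. Inserting $1=P+P^\perp$ between the factors of $U^t$ gives $R_w=\sum_{j\ge0}S_w^j$ as a power series in $z$. Hence
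\be\label{eq:SQ}
S_w=1-R_w^{-1},\qquad Q_w:=\frac{1-S_w^\dagger S_w}{1-|z|^2}=(R_w^{-1})^\dagger\,W_w\,R_w^{-1}.
\ee
For matrices, $Q_w$ tends to the Wigner-Smith matrix as $\operatorname{Im}w\downarrow0$, because $\partial_ES=\im SQ$. So the expressions in terms of $R_w$ and $W_w$ also hold for real $w$, provided $1-zU$ is invertible. We write $\|O\|_q=\varphi(|O|^q)^{1/q}$.

\begin{lemma}\label{l:complex}
Along any sequence of type $\theta$, and for any polynomial $\Phi$ in operators $S_w,S_w^\dagger$ with $\operatorname{Im}w>0$, the trace $\varphi(\Phi)$ has a limit $\langle\Phi\rangle_\theta$ that does not depend on the sequence.
\end{lemma}

\emph{Proof.} We have $R_w=K(f)$ with $f(\sigma)=e^{\im w\sigma}\mathbf 1_{\sigma\ge0}$, and $R_w^\dagger$ has the profile $\overline{f(-\sigma)}$. By~\eqref{eq:b} the claim holds for polynomials in the $R_w$ and $R_w^\dagger$.

For these two profiles the right side of~\eqref{eq:b} is at most $C^kk!$. Indeed, there are at most $k!$ partitions, the steps $j\to j+1$ connect all blocks, and we may integrate along a spanning tree. So the spectral distribution of $|R_w|$ converges, with all moments, to a measure $\nu$ on $[1/2,\infty)$ that depends only on $w$ and $\theta$ and has an exponential moment.

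Polynomials are dense in $L^q$, $q<\infty$, for any measure with an exponential moment. Apply this to the symmetrization of $x^q\de\nu(x)$. We obtain a polynomial $g$, independent of the sequence, for which
\[
\lim\,\bigl\|R_w^{-1}-g(R_w^\dagger R_w)R_w^\dagger\bigr\|_q^q=\int|x^{-2}-g(x^2)|^q\,x^q\,\de\nu(x)
\]
is as small as we wish. Take $q$ at least the degree of $\Phi$, and use H\"older's inequality and~\eqref{eq:SQ}. \fin

For $w=\im\eta$ we have $\tau(1-|z|^2)\to2\eta$. So the spectral distribution of $Q_{\im\eta}/\tau$ converges to a measure $\nu_{\theta,\eta}$, the same for all sequences of type $\theta$.

\medskip
\textit{Step 4: real energies.} Narrow resonances may make $Q$ very large. We show that they affect only a small fraction of its eigenvalues.

\begin{lemma}\label{l:real}
Consider a sequence of matrices of type $\theta$, a real $x$ and $0<\eta<1$. Then $\|S_x-S_{x+\im\eta}\|_1$, and the L\'evy distance between the spectral distributions of $Q_x/\tau$ and $Q_{x+\im\eta}/\tau$, are eventually at most $C\eta^{1/5}$, with an absolute constant $C$.
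\end{lemma}

\emph{Proof.} Put $V=e^{\im x/\tau}U$ and $\delta=\eta^{1/5}$. By continuity we may multiply $U$ by a phase arbitrarily close to $1$, and so assume that $1-V$ is invertible. Let $\Pi$ be the spectral projection of $V$ on $|1-V|\le\delta/\tau$. With $u=e^{-\delta/\tau}$, consider the Poisson kernel
\[
\mathcal P=\sum_tu^{|t|}V^t=(1-u^2)\,|1-uV|^{-2}\ \ge\ (1-u^2)\,(|1-V|+\delta/\tau)^{-2}.
\]
By~\eqref{eq:a}, and by~\eqref{eq:b} with $k=1$, both $\tr\mathcal P$ and $\varphi(P\mathcal PP)$ tend to $1$. Since $1-u^2\sim2\delta/\tau$, eventually
\be\label{eq:window}
\operatorname{rank}\Pi\le3\delta n,\qquad \varphi\bigl(P\,\Pi^\perp|1-V|^{-2}P\bigr)\le3\tau/\delta .
\ee
Put $V'=e^{-\eta/\tau}V$. Then $|1-V'|\ge|1-V|/2$, and on the range of $\Pi^\perp$ we have
\[
\bigl|(1-V)^{-1}-(1-V')^{-1}\bigr|\le\frac{2\eta}\tau|1-V|^{-2},\qquad
\bigl||1-V|^{-2}-|1-V'|^{-2}\bigr|\le\frac{6\eta}\delta|1-V|^{-2}.
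\]
For any function $g$, the spectral decomposition of $V$ gives $\|Pg(V)P\|_1\le\varphi(P|g(V)|P)$. Also, a matrix $O$ has at most $\delta n$ singular values above $\|O\|_1/\delta$. Together with~\eqref{eq:window}, this shows that, up to matrices of rank $O(\delta n)$ and in operator norm,
\[
R_x-R_{x+\im\eta}=O(\eta/\delta^2),\qquad (W_x-W_{x+\im\eta})/\tau=O(\eta/\delta^3),\qquad W_x/\tau=O(\delta^{-2}).
\]
The resolvent identity and $\|R_w^{-1}\|\le2$ transfer the first estimate to $R_x^{-1}-R_{x+\im\eta}^{-1}$. By~\eqref{eq:SQ}, both $S_x-S_{x+\im\eta}$ and $(Q_x-Q_{x+\im\eta})/\tau$ are sums of a matrix of rank $O(\delta n)$ and a matrix of norm $O(\eta/\delta^4)=O(\delta)$. The first claim follows because $\|S_w\|\le1$. The second follows from Weyl's inequalities. \fin

\textit{Step 5: solution of the idealized system.} Let $\Phi$ and $\Omega$ be as in Theorem~\ref{th:2}(ii), with all imaginary parts positive. Write $\varphi_L(\Phi)$ for its trace in $\Gamma_L$, and put $\epsilon=1/\tau$.

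\begin{lemma}\label{l:exact}
For every $L\ge0$,
\be\label{eq:exact}
\varphi_L(\Phi)=\sum_{t=1}^L\epsilon(1-\epsilon)^{t-1}e^{\im\Omega t/\tau}+(1-\epsilon)^Le^{\im\Omega L/\tau}\,\varphi_0(\Phi).
\ee
\end{lemma}

\emph{Proof.} The projections $P_0,\dots,P_L$ commute and are independent under $\tr$. Define
\[
1_\inn=P_1^\perp\cdots P_L^\perp,\quad 1_\out=P_0^\perp\cdots P_{L-1}^\perp,\quad F_\inn=P_01_\inn,\quad F_\out=1_\out P_L,\quad F=P_0^\perp\cdots P_L^\perp .
\]
Then $1_\inn=F+F_\inn$, $1_\out=F+F_\out$ and $U^{-1}1_\out U=1_\inn$. For $1\le t\le L$ put $\Pi_t=P_0P_1^\perp\cdots P_{t-1}^\perp P_t$.

The coefficient of $z^t$ in~\eqref{eq:S} is $U^tP_tP_{t-1}^\perp\cdots P_1^\perp P_0$. For $t\le L$ it equals $U^t\Pi_t$. For $t=L+1+j$ it equals $U^LF_\out U(FU)^jF_\inn$. To check this, move all powers of $U$ to the left and read from the right: each shifted copy of $F$ or $F_\out$ adds one new projection, and its other $L$ factors are already present in the preceding factor. Thus
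\[
S_w=\sum_{t=1}^Lz^tU^t\Pi_t+z^LU^L\tilde S_w,\qquad \tilde S_w=\sum_{j\ge0}z^{j+1}F_\out U(FU)^jF_\inn .
\]
The projections $\Pi_1,\dots,\Pi_L,F_\inn$ are mutually orthogonal. So are the projections $U^t\Pi_tU^{-t}$ and $U^LF_\out U^{-L}$. Therefore
\[
S_w^\dagger S_{w'}=\sum_{t=1}^L(\bar zz')^t\,\Pi_t+(\bar zz')^L\,\tilde S_w^\dagger\tilde S_{w'},
\]
and this is a direct sum. Since $\varphi(\Pi_t)=\epsilon(1-\epsilon)^{t-1}$, it remains to show that a product of factors $\tilde S_w^\dagger\tilde S_{w'}$ has trace $(1-\epsilon)^L$ times its trace for $L=0$.

Let $\mathcal A_\inn=\mathrm{span}(F,F_\inn)$ and $\mathcal A_\out=\mathrm{span}(F,F_\out)$. These are algebras with units $1_\inn$ and $1_\out$. Consider words $x_0U^{e_1}x_1\cdots U^{e_m}x_m$ with $e_j=\pm1$, and set $e_0=+1$ and $e_{m+1}=-1$. Call the word \emph{admissible} if, for $0\le j\le m$,
\[
x_j\in\mathcal A_\inn\ \text{ if }(e_j,e_{j+1})=(+,-),\qquad x_j\in\mathcal A_\out\ \text{ if }(e_j,e_{j+1})=(-,+),\qquad x_j\in\mathbb CF\ \text{ otherwise.}
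\]
Our products are norm-convergent sums of admissible words. Each admissible word has a counterpart in $\Gamma_0$, obtained by $F\mapsto P^\perp$ and $F_\inn,F_\out\mapsto P$. We prove by induction on $m$ that its trace is $(1-\epsilon)^L$ times that of its counterpart. For $m=0$ this follows from independence.

The group $\Gamma_L$ is the HNN extension of $G=\langle Z_0,\dots,Z_L\rangle\cong(\Z/N\Z)^{L+1}$ in which $U$ conjugates $G_\out=\langle Z_0,\dots,Z_{L-1}\rangle$ to $G_\inn=\langle Z_1,\dots,Z_L\rangle$. Britton's lemma~\cite{LS} states that a product $g_0U^{e_1}g_1\cdots U^{e_m}g_m$ with $g_j\in G$ and $m\ge1$ is not the identity, unless it contains $U^{-1}g_jU$ with $g_j\in G_\out$ or $Ug_jU^{-1}$ with $g_j\in G_\inn$.

Let $m\ge1$. At each change of sign with $1\le j<m$, expand $x_j$ in the basis $\{1_\inn,\,F_\inn-\epsilon1_\inn\}$ or $\{1_\out,\,F_\out-\epsilon1_\out\}$. The counterpart has the same coefficients in the basis $\{1,P-\epsilon\}$. The element $F_\inn-\epsilon1_\inn=(P_0-\epsilon)1_\inn$ is supported outside $G_\inn$, and $F_\out-\epsilon1_\out=1_\out(P_L-\epsilon)$ is supported outside $G_\out$. By Britton's lemma, the term in which no unit is chosen has trace zero, and so has its counterpart.

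Every other term contains $x_{j-1}U^{-1}1_\out Ux_{j+1}$ or $x_{j-1}U1_\inn U^{-1}x_{j+1}$. In the first case both neighbors lie in $\mathcal A_\inn$, and in the second both lie in $\mathcal A_\out$. So this factor equals $x_{j-1}x_{j+1}$. If the signs on its two sides are $(+,-)$ in the first case, or $(-,+)$ in the second, it lies in the required algebra. For any other signs one of the neighbors lies in $\mathbb CF$, and so does the product. The shortened word is therefore admissible. The counterpart shortens in the same way, which completes the induction. \fin

\textit{Step 6: the circular ensemble.} We need the following finite-size form of the law of~\cite{BFB}.

\begin{lemma}\label{l:cue}
Let $U$ be a Haar unitary of size $M$, and let $P$ have rank $n<M$. Then $Q$ has the law of $1+\mathcal W^{-1/2}\mathcal G^\dagger\mathcal G\,\mathcal W^{-1/2}$. Here $\mathcal W=\mathcal X^\dagger\mathcal X$, and $\mathcal X,\mathcal G$ are independent standard complex Gaussian matrices of sizes $2n\times n$ and $(M-n)\times n$.
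\end{lemma}

\emph{Proof.} Write $(1-U)^{-1}=(H+\im)/2\im$. The Hermitian matrix $H$ has density proportional to $|\det(H+\im)|^{-2M}$~\cite{Hua}. Split it into blocks according to $P$ and $P^\perp$, and put $Y=H_{21}(H_{11}+\im)^{-1}$. Then~\eqref{eq:SQ} gives $Q=1+Y^\dagger Y$, while
\[
\det(H+\im)=\det(H_{11}+\im)\,\det\bigl(H_{22}-YH_{11}Y^\dagger+\im(1+YY^\dagger)\bigr).
\]
Integrate over $H_{22}$ by a translation and a congruence with $(1+YY^\dagger)^{1/2}$, whose Jacobian is $\det(1+YY^\dagger)^{M-n}$. The Jacobian of $H_{21}\mapsto Y$ depends only on $H_{11}$. So $Y$ has density proportional to
\[
\det(1+Y^\dagger Y)^{-M-n}\propto\int_{\mathcal W>0}\bigl[(\det\mathcal W)^ne^{-\Tr\mathcal W}\bigr]\bigl[(\det\mathcal W)^{M-n}e^{-\Tr\mathcal WY^\dagger Y}\bigr]\de\mathcal W .
\]
This is the density of $\mathcal G\mathcal W^{-1/2}$. \fin

Take $M=n\tau$ with a fixed integer $\tau$, and let $n\to\infty$. With probability tending to one, the spectrum of $\mathcal G^\dagger\mathcal G/M$ lies within $O(\tau^{-1/2})$ of $1$. The spectral distribution of $(\mathcal W/n)^{-1}$ tends to $\nu_0$, by the Mar\v{c}enko-Pastur theorem (see~\cite{BaiS} for both facts). By Voiculescu's theorem~\cite{Voic}, the normalized trace of each word in $U^{\pm1}$ and $P$ converges in probability to its value for a Haar unitary free from $P$. This is its value in the free product $\Gamma_0$, with $N$ any multiple of $\tau$.

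For each $\tau$, the following event therefore has probability tending to one as $n\to\infty$:
\begin{quote}
all words of length at most $\tau^3$ have traces within $e^{-\tau}$ of their values in $\Gamma_0$, and the spectral distribution of $Q/\tau$ is within L\'evy distance $C\tau^{-1/2}$ of $\nu_0$.
\end{quote}
Choose one matrix from this event for each $\tau$. By Lemma~\ref{l:type} for $L=0$, any such choice is a sequence of type $0$.

\medskip
\emph{Proof of Theorem~\ref{th:2}.} Consider any sequence of matrices of type $\theta$. By Lemma~\ref{l:real}, replacing each real $w$ in $\Phi$ by $w+\im\eta$ eventually changes $\varphi(\Phi)$ by $O(\eta^{1/5})$. With Lemma~\ref{l:complex}, this shows that $\varphi(\Phi)$ converges to a number $\langle\Phi\rangle_\theta$, which is the limit as $\eta\downarrow0$ of the values at complex energies. By Lemma~\ref{l:type} this applies to the cat map.

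If (i) failed, then, as $\Phi$ is bounded, we could choose the matrices of Step 6 so that $\varphi(\Phi)$ stays away from $\langle\Phi\rangle_0$ for infinitely many $\tau$. That is impossible for a sequence of type $0$.

For (ii) at complex energies, let $\tau\to\infty$ and $L/\tau\to\theta$ in~\eqref{eq:exact}, and apply Lemmas~\ref{l:type} and~\ref{l:complex} to $\Gamma_L$ and $\Gamma_0$. Real energies follow by letting $\eta\downarrow0$. \fin

\emph{Proof of Theorem~\ref{th:1}.} Lemma~\ref{l:real}, applied to the sequence of Step 6, shows that $\nu_{0,\eta}\to\nu_0$ as $\eta\downarrow0$. Next apply~\eqref{eq:cross} to the powers $(S_{\im\eta}^\dagger S_{\im\eta})^k$, for which $\Omega=2\im k\eta$. These moments determine the limiting distribution of $S_{\im\eta}^\dagger S_{\im\eta}$. By~\eqref{eq:SQ}, for every bounded continuous $g$,
\[
\int g\,\de\nu_{\theta,\eta}=\int_0^\theta g\Bigl(\frac{1-e^{-2\eta t}}{2\eta}\Bigr)e^{-t}\de t+e^{-\theta}\int g\Bigl(\frac{1-e^{-2\eta\theta}}{2\eta}+e^{-2\eta\theta}t\Bigr)\de\nu_{0,\eta}(t).
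\]
Hence $\nu_{\theta,\eta}\to\nu_\theta$ as $\eta\downarrow0$. For the cat map, Lemmas~\ref{l:type}-\ref{l:real} show that the spectral distribution of $Q/\tau$ is eventually within $O(\eta^{1/5})$ of $\nu_{\theta,\eta}$. Since $\eta$ is arbitrary, it converges to $\nu_\theta$. \fin

\textit{Conclusions - } For the cat maps considered here, for almost every $N$ and for diverging dwell times up to $N^{o(1)}$, the density of proper time-delays follows from the deterministic dynamics. The mechanism is visible in~\eqref{eq:b}. Two passages through the opening behave as commuting variables when they are less than $\tE$ apart, and typically as free variables when they are further apart. The first behavior gives the exponential law and the factorials. The second gives the law~\eqref{eq:rho0} and the Schr\"oder numbers.

Our results are of leading order in $n$. They do not exclude a vanishing fraction of very long delays, which is why~\eqref{eq:mom} contains a cutoff. They also do not reach the fluctuations of order one whose covariances were computed in~\cite{Cunden}, or the regime of a fixed number of channels.

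The linearity of the map was used only in Steps 1 and 2. The conclusions of both theorems hold for any sequence of unitary matrices and openings that satisfies~\eqref{eq:a} and~\eqref{eq:b}. To treat a nonlinear chaotic map with $\tau\gg\tE$, it would suffice to verify these two conditions.

\end{document}
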